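# THE NUMBER OF NEWTON STEPS OF INEXACT INTERIOR POINT METHODS WHEN THE RESIDUAL IS A FRACTION OF THE GAP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We study infeasible primal-dual interior point methods that stop the linear solver once the unscaled residual of the feasibility equations is at most $\eta\,x^Tz$. For the usual Newton system this rule does not guarantee convergence. We add one scalar inequality and determine the resulting iteration count. Let $n$ be the number of variables, let $\omega$ bound the norms of an optimal pair and of the starting pair, and put $\chi=1+\eta\omega$. With a common primal and dual step length, a digit of accuracy costs $O(n\chi)$ steps for the standard direction and $O(\sqrt{n\chi}+\chi)$ steps for a modified centering target. When $\eta\omega$ exceeds a constant, both bounds are sharp against a worst-case solver, and no target-following method in the wide neighborhood improves the second. For a shifted homogeneous Newton system, the residual rule alone suffices, with $\eta=1/4$ and any solver. It gives $O(\sqrt n)$ steps per digit and only logarithmic dependence on $\omega$. The upper bounds extend to semidefinite programming.

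**KEYWORDS:** termination rule, inexact search direction, infeasible interior point algorithm, iteration complexity, lower bound.

**MSC:** 90C51, 90C05, 90C22, 49M15.

## 1. INTRODUCTION

Let $A$ be an $m$-by-$n$ matrix, of rank $m$ unless stated otherwise. We wish to solve the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}. \tag{1.1}$$

At a point with $x,z>0$, a primal-dual method chooses a target $t\in\Re^n$ for the products $x_jz_j$ and computes a Newton direction. If the augmented system or the normal equations are solved iteratively, the direction satisfies

$$\begin{aligned}A\Delta x&=b-Ax+\bar r,\\ A^T\Delta y+\Delta z&=c-A^Ty-z+\hat r,\\ Z\Delta x+X\Delta z&=t-XZe,\end{aligned} \tag{1.2}$$

where $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e$ is the vector of ones. Baryamureeba, Steihaug and El Ghami [1] proposed to run the algorithm of Kojima, Megiddo and Mizuno [2] with the *gap rule*

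$$\|(\bar r,\hat r)\|\le\eta\,x^Tz, \tag{1.3}$$

where $\eta$ does not depend on $n$. The rule is cheap to check, needs no information about $A$, and does not become stricter at feasible points. We ask how many Newton steps it costs.

Earlier analyses require more of the solver. Bellavia [3] used a forcing term of order $1/\sqrt n$. The tolerances of Freund, Jarre and Mizuno [4], and those in the polynomial method of Mizuno and Jarre [5], depend on $A$. Monteiro and O'Neal [6] and Al-Jeiroudi and Gondzio [7] used a basis of $A$ to move the residual into the third equation of (1.2). They obtained $O(n^2\log(1/\epsilon))$ iterations, the bound of Zhang [8] for exact directions. Iida and Yamashita [9] lowered $n^2$ to $n^{1.5}$ by an arc search. Chowdhury et al. [10] replaced the basis by a randomized correction vector, and asked for an analysis of long-step methods without such a vector. For semidefinite programming, Zhou and Toh [11] proved an $O(n^2\log(1/\epsilon))$ bound.

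The count $O(\sqrt n\log(1/\epsilon))$ is known for inexact methods that start from a feasible point. Gondzio [12] allows a residual only in the third equation, and Mohammadisiahroudi et al. [13] enforce this by a reformulation that also applies to the self-dual embedding. Dexter et al. [14] use either a correction or a tolerance well below the final accuracy.

In this paper the residual stays in the feasibility equations and is never corrected. We prove the following.

1. The gap rule alone is insufficient for (1.2), so the global convergence statement of [1] fails as stated (Proposition 2.1). The missing condition is
$$\hat r^T(x+\Delta x)-\bar r^T(y+\Delta y)\ge-\kappa\,x^Tz \tag{1.4}$$
for a constant $\kappa$. For our step rule on a solvable problem, it is necessary and sufficient for the steps to stay bounded away from zero with $c^Tx-b^Ty=O(x^Tz)$ (Theorem 3.2).

2. Let $\omega$ bound $\|(x,y)\|$ at the start and at some solution, and let $\chi=1+\eta\omega$. Under (1.3) and (1.4), with a common step length, a digit costs $O(n\chi)$ steps for the standard target and $O(\sqrt{n\chi}+\chi)$ steps for a modified one (Theorem 3.1). For $\eta\omega$ above a constant, both bounds are sharp against a worst-case solver. The second is optimal among the target-following methods defined in Section 4 (Theorem 4.1).

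3. For a shifted homogeneous Newton system, the gap rule alone suffices for every linear program and every solver. After $O(\sqrt n\log((1+\omega)\Gamma_0/\epsilon))$ steps, where $\Gamma_0\le1+\|A\|+\|(b,c)\|$, the method has an $\epsilon$-solution or a proof that no solution has norm at most $\omega$. In the units of (1.1), the tolerance is always at least one eighth of the current infeasibility (Theorem 5.1).

Several ingredients are borrowed. Target following is due to Jansen et al. [15], and extra weight on the small products is the idea of Ai and Zhang [16]. Inner product conditions on a scaled residual appear in Schork and Gondzio [17]. The homogeneous model comes from [18, 19], and regularized Newton systems are analyzed in [20, 21]. Our second stopping test is an approximate Farkas certificate in the spirit of Todd and Ye [22].

### 1.1. Overview and Notation

Section 2 gives the counterexample and the algorithm. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the homogeneous system, Section 6 treats semidefinite programs, and Section 7 concludes.

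Unmarked norms are Euclidean, $(u,v)$ denotes a stacked column vector, and $[u]_+$ is the componentwise positive part. We write
$$w=(x,y),\qquad p=XZe,\qquad \Gamma=x^Tz,\qquad \mu=\Gamma/n,\qquad q=\Delta x^T\Delta z.$$
A tilde marks the full Newton point, as in $\tilde x=x+\Delta x$. The argument $\alpha$ marks a value after a step of length $\alpha$, as in $p(\alpha)$. Iteration indices are omitted where possible.

## 2. AN INEXACT ALGORITHM WITH A TWO-PART TERMINATION RULE

The iterates of Algorithm 2.1 in [1] are positive and satisfy $\Gamma\ge\gamma_p\|Ax-b\|$ unless $\|Ax-b\|\le\epsilon_p$. We first show that no bound on the residual in terms of $\Gamma$ makes that algorithm converge on all problems.

**Proposition 2.1.** *Let $\varphi$ be positive and nondecreasing on $(0,\infty)$, and let $\gamma_p>0$ and $0<\epsilon_p\le1/2$. There are a strictly feasible pair (1.1), a starting point, and residuals with $\|(\bar r,\hat r)\|\le\varphi(\Gamma)$ for which Algorithm 2.1 of [1] never stops, whichever admissible step lengths it takes.*

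**Proof:** Put $\delta=\varphi(\gamma_p/2)/2$, $A=\mathrm{diag}(\delta,1)$, $b=Ae$ and $c=0$. Start from $x=3e$, $z=\varrho e$, $y=-A^{-1}z$. This point lies in the neighborhood of [1] if $\varrho$ is large.

Let the solver always return $\bar r=(-2\delta,0)$ and $\hat r=0$, so that $\tilde x=(-1,1)$. If $\nu_k$ is the product of the numbers $1-\alpha$ over the first $k$ primal steps, then
$$x^k=(4\nu_k-1,\ 1+2\nu_k).$$
Positivity forces $\nu_k>1/4$, and hence $\|Ax^k-b\|>1/2\ge\epsilon_p$. Thus $\Gamma_k\ge\gamma_p/2$, so the residual is admissible at every iteration.

The optimality test of [1] is never met. The other stopping test there requires $\Gamma$ to exceed its initial value, whereas $\Gamma$ decreases. ■

The argument in [1] treats a set $\mathcal N^*$ as compact. On that set $x^Tz$ is bounded, but $(x,z)$ need not be. We replace compactness by an estimate for the objective gap.

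It is convenient to write the optimality conditions as

$$\rho(w,z)\equiv(z,0)-Mw-f=0,\qquad x,z\ge0,\qquad x^Tz=0. \tag{2.1}$$

For (1.1),
$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad f=(c,-b),\qquad \rho=(A^Ty+z-c,\ b-Ax).$$
The analysis through Theorem 3.1 uses only that $w^TMw\ge0$ for all $w$. It therefore also covers convex quadratic programs and monotone linear complementarity problems. Define

$$g(w)=f^Tw+w^TMw=x^Tz-w^T\rho(w,z). \tag{2.2}$$

This function is convex. For (1.1) it equals $c^Tx-b^Ty$.

**Lemma 2.1.** *If $(w^*,z^*)$ solves (2.1) and $x,z\ge0$, then $g(w)\ge-\|w^*\|\,\|\rho(w,z)\|$.*

**Proof:** Since $M(w-w^*)=(z-z^*,0)-\rho$, we have
$$0\le(w-w^*)^TM(w-w^*)=g(w)-x^Tz^*-z^Tx^*+\rho^Tw^*.\qquad\blacksquare$$

With $r=(\hat r,-\bar r)$, the system (1.2) becomes

$$\rho(\tilde w,\tilde z)=r,\qquad Z\Delta x+X\Delta z=t-p, \tag{2.3}$$

and the two parts of the termination rule are

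$$\|r\|\le\eta\Gamma, \tag{2.4}$$

$$r^T\tilde w\ge-\kappa\Gamma. \tag{2.5}$$

Exact directions satisfy both, so direct and iterative solves may be mixed in any order.

The conjugate gradient method can also be arranged to satisfy (2.5) automatically. With $D=XZ^{-1}$ and $\hat r=0$, the normal equations for the new multiplier are

$$ADA^T\tilde y=b-A(x+Z^{-1}t-Dc)+\bar r. \tag{2.6}$$

Apply the method to (2.6) from the zero vector, with any symmetric positive definite preconditioner. Each residual is orthogonal to the Krylov space that contains the current iterate. Hence $r^T\tilde w=-\bar r^T\tilde y=0$, and only (2.4) has to be checked.

Fix $\beta,\gamma\in(0,1)$, $\kappa\ge0$ and $\eta>0$, and put
$$\lambda=2\eta/\beta,\qquad \vartheta=\min\{\beta/2,\ (1-\beta)/4\}.$$
We use one of two choices of a centrality set $\mathcal C$, a weight $\Lambda$ and a target $t$. In the definition of $\mathcal C$, $\mu$ is the mean of the entries of $p$.

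*Variant I.* Take $\Lambda=1$ and
$$\mathcal C=\{p:\ p\ge\gamma\mu e\},\qquad t=\beta\mu e.$$

*Variant II.* Take $\beta\le1/2$, $\gamma=\beta/2$ and $1\le\Lambda\le n$. With $u=[\beta\mu e-p]_+$, take
$$\mathcal C=\{p:\ \|u\|_1\le\gamma\mu\},\qquad t=\beta\mu e+(\Lambda-1)u.$$

Variant I has the direction and the centrality condition of [1, 2]. In both variants $\mathcal C$ is closed, convex and invariant under permutations. For $p\in\mathcal C$ with $\mu>0$,

$$p\ge\gamma\mu e,\qquad t\ge0,\qquad \|t\|\le(\beta\sqrt n+\gamma\Lambda)\mu,\qquad \sigma\equiv\frac{e^Tt}{\Gamma}\in\Big[\beta,\frac{1+\beta}2\Big]. \tag{2.7}$$

Given $\epsilon,\omega>0$, the stopping tests are

$$\max\{\|\rho\|,\Gamma,g\}\le\epsilon, \tag{2.8}$$

$$g<-\omega\|\rho\|. \tag{2.9}$$

By Lemma 2.1, (2.9) proves that no solution has $\|w^*\|\le\omega$.

**Algorithm 2.1.** *Inexact Target-Following Algorithm*

Step 1. *Set $k=0$. Take a point with $x,z>0$, $p\in\mathcal C$ and $\|\rho\|\le\lambda\Gamma$.*

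Step 2. *Stop if (2.8) or (2.9) holds.*

Step 3. *Compute any direction that satisfies (2.3), (2.4) and (2.5).*

Step 4. *Let $\alpha_k$ be the largest number in $(0,1]$ such that $\alpha_k|q|\le\vartheta\Gamma$ and $p(\alpha)\in\mathcal C$ for all $\alpha\in[0,\alpha_k]$.*

Step 5. *Add $\alpha_k(\Delta w,\Delta z)$ to $(w,z)$, replace $k$ by $k+1$, and return to Step 2.*

## 3. CONVERGENCE AND COMPLEXITY

Let $d_x=D^{-1/2}\Delta x$ and $d_z=D^{1/2}\Delta z$, and define
$$K=\frac{\|d_x\|^2+\|d_z\|^2}{2\mu},\qquad H=\|d_x+d_z\|^2=\sum_j\frac{(t_j-p_j)^2}{p_j}.$$
Here $K>0$ because $t\ne p$. From these definitions and (2.7),

$$q=\frac H2-K\mu\le\frac H4,\qquad H\le\frac{\|t\|^2}{\gamma\mu}+\Gamma\le\frac{3(n+\Lambda^2)\mu}{\gamma}. \tag{3.1}$$

The vector $d$ with entries $\Delta x_j\Delta z_j$ satisfies

$$p(\alpha)=(1-\alpha)p+\alpha t+\alpha^2d,\qquad e^Td=q,\qquad \|d\|_1\le K\mu. \tag{3.2}$$

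The first lemma does not use (2.5).

**Lemma 3.1.** *Let $c_0=\min\{\vartheta,\ \beta(1-\gamma)/2,\ \beta\gamma/4\}$. Step 4 is well defined, every iterate satisfies the conditions of Step 1, and*

$$(1-\alpha_k+\alpha_k\beta/2)\Gamma_k\le\Gamma_{k+1}\le(1-\vartheta\alpha_k)\Gamma_k, \tag{3.3}$$

$$\alpha_k\ge\min\{1/\Lambda,\ c_0\Lambda/K_k\}. \tag{3.4}$$

**Proof:** We have $\Gamma(\alpha)=(1-\alpha+\alpha\sigma)\Gamma+\alpha^2q$. By (2.7), the bounds (3.3) hold for every $\alpha\in[0,1]$ with $\alpha|q|\le\vartheta\Gamma$. For such $\alpha$,
$$\|\rho(\alpha)\|=\|(1-\alpha)\rho+\alpha r\|\le\lambda(1-\alpha+\alpha\beta/2)\Gamma\le\lambda\Gamma(\alpha).$$
Along the accepted step all products are at least $\gamma\mu(\alpha)>0$. By continuity, $x$ and $z$ stay positive.

It remains to show that every $\alpha\le\min\{1/\Lambda,c_0\Lambda/K\}$ is acceptable. First,
$$\alpha|q|\le\alpha K\mu\le c_0\Lambda\mu\le\vartheta\Gamma.$$
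In Variant I, (3.2) gives
$$p_j(\alpha)-\gamma\mu(\alpha)\ge\alpha\beta(1-\gamma)\mu-2\alpha^2K\mu\ge0.$$
In Variant II, since $\sigma\le1$,
$$\beta\mu(\alpha)e-p(\alpha)\le(1-\alpha\Lambda)u+\alpha^2\Big(\frac{\beta q}{n}e-d\Big).$$
Hence $\|u(\alpha)\|_1\le(1-\alpha\Lambda)\gamma\mu+2\alpha^2K\mu$. Moreover,
$$2\alpha K\le\gamma\beta\Lambda/2\le\gamma(\Lambda-1+\beta/2).$$
Therefore $\|u(\alpha)\|_1\le\gamma(1-\alpha+\alpha\beta/2)\mu\le\gamma\mu(\alpha)$. A largest acceptable step exists because $\mathcal C$ is closed. ■

By (3.4), a step is short only if $K$ is large. The role of (2.5) is to make a direction with large $K$ decrease $g$. Indeed, $\tilde x^T\tilde z=\sigma\Gamma+q$, so (2.2), (2.5) and (3.1) give

$$g(\tilde w)=\sigma\Gamma+q-r^T\tilde w\le a\Gamma-K\mu,\qquad a=1+\kappa+\frac3{2\gamma}\Big(1+\frac{\Lambda^2}n\Big). \tag{3.5}$$

By convexity,

$$g(\alpha)\le(1-\alpha)g+\alpha a\Gamma-\alpha K\mu,\qquad 0\le\alpha\le1. \tag{3.6}$$

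As long as (2.9) fails, $g$ is bounded below. This limits the number of short steps.

**Theorem 3.1.** *Let $\omega\ge\|w^0\|$, $\chi=1+\eta\omega$ and $B=\max\{2a/\beta,\ 1+\lambda\omega\}$. Every iterate of Algorithm 2.1 satisfies $\|\rho\|\le\lambda\Gamma$ and $g\le B\Gamma$. If none of the iterates $0,\dots,k$ satisfies (2.9), then*

$$k\le C\Big(\Lambda+\frac{n\chi}{\Lambda}\Big)\Big(1+\log\frac{\Gamma_0}{\Gamma_k}\Big), \tag{3.7}$$

*where $C$ depends only on $\beta,\gamma,\kappa$. In particular, the algorithm stops. The factor $\Lambda+n\chi/\Lambda$ is $O(n\chi)$ in Variant I. It is $O(\sqrt{n\chi}+\chi)$ in Variant II with $\Lambda=\min\{n,\sqrt{n\chi}\}$.*

**Proof:** Put $\psi_i=B-g_i/\Gamma_i$. By (2.2), $g_0\le(1+\lambda\omega)\Gamma_0$, so $\psi_0\ge0$. The lower bound in (3.3), inequality (3.6) and $B\beta/2\ge a$ yield
$$\psi_{i+1}\Gamma_{i+1}=B\Gamma_{i+1}-g_{i+1}\ge\big((1-\alpha_i)\psi_i+\alpha_iK_i/n\big)\Gamma_i.$$
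By induction $\psi_i\ge0$, which is the bound $g\le B\Gamma$. Since $\Gamma_{i+1}\le\Gamma_i$, we also obtain

$$\alpha_iK_i/n\le\psi_{i+1}-\psi_i+\alpha_i\psi_i. \tag{3.8}$$

If (2.9) fails at iterate $i$, then $g_i\ge-\lambda\omega\Gamma_i$, so $\psi_i\le2B$. Let $T=\sum_{i<k}\alpha_i$. Summing (3.8) gives
$$\sum_{i<k}\alpha_iK_i\le2nB(1+T).$$
By (3.4), $1\le\Lambda\alpha_i+\alpha_iK_i/(c_0\Lambda)$ for each $i$. Consequently,
$$k\le\Lambda T+\frac{2nB}{c_0\Lambda}(1+T).$$
The upper bound in (3.3) gives $T\le\vartheta^{-1}\log(\Gamma_0/\Gamma_k)$. Since $B=O(\chi+\Lambda^2/n)$, (3.7) follows. Finally, (2.8) holds as soon as $\max\{\lambda,B\}\Gamma\le\epsilon$. ■

**Corollary 3.1.** *For (1.1) and any $\omega>0$, take*
$$\eta=\frac\beta\omega,\quad x^0=\frac{\omega e}{\sqrt n},\quad y^0=0,\quad z^0=\frac{\varrho e}{\sqrt n},\quad \varrho=1+\|(c,\ b-Ax^0)\|,$$
*and put $L=\log(2+(1+\omega)\varrho/\epsilon)$. Algorithm 2.1 stops after $O(nL)$ iterations in Variant I, and after $O(\sqrt nL)$ iterations in Variant II with $\Lambda=\sqrt n$.*

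**Proof:** Here $p^0=\mu_0e$, $\Gamma_0=\omega\varrho$ and $\|\rho^0\|\le2\varrho=\lambda\Gamma_0$. Also $\|w^0\|=\omega$, $\chi<2$ and $B=O(1)$. Apply Theorem 3.1. ■

Together with (2.6), the corollary analyzes a long-step method with preconditioned conjugate gradients and no correction vector, as asked for in [10].

The next result shows that (2.5) is exactly what is needed to obtain a uniform step length together with control of the objective gap.

**Theorem 3.2.** *Suppose that (1.1) is solvable. Run Algorithm 2.1 without Step 2, and require only (2.3) and (2.4) in Step 3. Then*
$$\inf_k\alpha_k>0\quad\text{and}\quad\sup_k g_k/\Gamma_k<\infty$$
*hold together if and only if there is a finite $\kappa$ for which all the directions satisfy (2.5).*

**Proof:** Let $(w^*,z^*)$ be a solution and put $\omega=\max\{\|w^0\|,\|w^*\|\}$.

Assume (2.5). Theorem 3.1 gives $g\le B\Gamma$. The entries of $d_x$ and $d_z$ are at most $\sqrt{2K\mu}$ in modulus, and $p_j\ge\gamma\mu$. So the trial step $\hat\alpha=\min\{1,\sqrt{\gamma/(2K)}\}$ keeps $x$ and $z$ nonnegative. Since $\|\rho(\hat\alpha)\|\le\lambda\Gamma$ and $a\le B$, Lemma 2.1 and (3.6) give
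$$-\lambda\omega\Gamma\le g(\hat\alpha)\le B\Gamma-\hat\alpha K\mu.$$
Thus $\hat\alpha K\le2nB$, which bounds $K$ uniformly. By (3.4), $\inf_k\alpha_k>0$.

Conversely, assume the two properties. With Lemma 2.1 they give $|g_k|=O(\Gamma_k)$. Since $g$ is linear for (1.1),
$$g(\tilde w^k)=g_k+(g_{k+1}-g_k)/\alpha_k=O(\Gamma_k).$$
Step 4 gives $|q_k|\le\vartheta\Gamma_k/\alpha_k=O(\Gamma_k)$. The identity in (3.5) now shows that $(r^k)^T\tilde w^k=O(\Gamma_k)$. ■

## 4. LOWER BOUNDS

By a *target-following method* we mean any procedure that repeats the following three actions.

- It chooses a target $t\ge0$ with $e^Tt\le\Gamma$.
- It receives from the solver a direction that satisfies (2.3).
- It takes a step of length $\alpha\in(0,1]$ in all variables, to a point with $x,z>0$, $p\ge\gamma\mu e$ and $\|\rho\|\le\lambda\Gamma$.

Targets and step lengths may depend on the data and the history in any way. Both variants of Algorithm 2.1 belong to this class.

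**Theorem 4.1.** *Let $n\ge2$, $\beta,\gamma\in(0,1)$, $\eta\omega\ge128/(\beta^2\gamma)$ and $\chi=1+\eta\omega$. There are*

- *a pair (1.1) in $n$ variables with a solution satisfying $\|w^*\|\le\omega$,*
- *a starting point with $p^0=\mu_0e$, $\|\rho^0\|\le\lambda\Gamma_0$ and $\|w^0\|\le\omega$, and*
- *a solver whose directions satisfy (2.4), $\hat r=0$ and $r^T\tilde w=0$,*

*with the following property. If a target-following method reaches $L\equiv\log(\Gamma_0/\Gamma_k)\ge2\log(2/\beta)$, then*
$$k\ge c_1(\sqrt{n\chi}+\chi)L.$$
*If all its targets are multiples of $e$, then $k\ge c_1n\chi L$. The constant $c_1>0$ depends only on $\beta$ and $\gamma$.*

**Proof:** *The instance.* Let $e_1$ be the first unit vector, and take
$$A=I,\qquad b=b_1e_1,\qquad b_1=\omega/8,\qquad c=-(\omega/2)e_1.$$
Then $(x,y,z)=(b,c,0)$ is a solution with $\|w^*\|\le\omega$. Put $\Gamma_0=b_1/\lambda$ and
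$$x_1^0=b_1+\eta\Gamma_0,\qquad x_i^0=\frac{8\Gamma_0}{\sqrt n\,\omega}\quad(i\ge2).$$
Set $z_i^0=\Gamma_0/(nx_i^0)$ for all $i$, and $y^0=c-z^0$. Then
$$\|\rho^0\|=\|x^0-b\|\le\eta\Gamma_0+8\Gamma_0/\omega\le\lambda\Gamma_0.$$
It follows that $\|x^0\|\le\omega/4$. Also $z_1^0\le1/\lambda\le\omega/256$ and $z_i^0=\omega/(8\sqrt n)$ for $i\ge2$. Hence $\|w^0\|\le\omega$.

*The solver.* Let $\nu_k=\prod_{l<k}(1-\alpha_l)$. We maintain

$$y^k=c-z^k,\quad \Gamma_k\le\Gamma_0,\quad x_1^k-b_1\ge\nu_k\eta\Gamma_0,\quad x_i^k\le\nu_kx_i^0\quad(i\ge2). \tag{4.1}$$

Since $x_1^k-b_1\le\|\rho^k\|\le\lambda\Gamma_k$, these relations imply

$$\Gamma_k\ge\beta\nu_k\Gamma_0/2. \tag{4.2}$$

Given a target $t$, let $j$ be the smallest index in $\{2,\dots,n\}$ that minimizes $t_j+p_j$. Then $t_j+p_j\le2\Gamma/(n-1)\le4\mu$. Define $\theta>0$ by
$$\theta\big(t_j+(1+\theta)p_j\big)=\eta\omega\Gamma/8.$$
Using $p_j\ge\gamma\mu$ for the first inequality below, and $t_j+p_j\le4\mu$ for the second, we get

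$$\theta^2\le\frac{n\eta\omega}{8\gamma},\qquad \theta(1+\theta)\ge\frac{n\eta\omega}{32}. \tag{4.3}$$

For a number $s\in[0,\eta\Gamma/2]$ to be chosen, set
$$\tilde x_1=b_1+s,\qquad \tilde x_j=-\theta x_j,\qquad \tilde x_i=0\quad(i\ne1,j).$$
Put $\tilde z_i=(t_i-z_i\Delta x_i)/x_i$ for all $i$, and $\tilde y=c-\tilde z$. Then (1.2) holds with $\hat r=0$ and $\bar r=\tilde x-b$. Moreover, $\tilde x_j\tilde z_j=-\eta\omega\Gamma/8$.

By (4.1)–(4.3) and the assumption on $\eta\omega$,
$$\theta x_j\le\eta\nu_k\Gamma_0\sqrt{\frac8{\gamma\eta\omega}}\le\frac{\eta\beta\nu_k\Gamma_0}4\le\frac{\eta\Gamma}2.$$
Thus $\|r\|\le s+\theta x_j\le\eta\Gamma$, which is (2.4).

Both $s$ and $x_1-b_1$ lie in $[0,\lambda\Gamma]$. Hence $|\Delta x_1|\le\lambda\Gamma\le b_1\le x_1$, and so $\tilde z_1\ge-z_1\ge-1/\lambda\ge-\omega/4$. Now
$$r^T\tilde w=(b-\tilde x)^T(c-\tilde z)=s(\omega/2+\tilde z_1)-\eta\omega\Gamma/8.$$
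This continuous function of $s$ is negative at $0$ and nonnegative at $\eta\Gamma/2$. We choose $s$ so that it vanishes.

For $i\ge2$ we have $\Delta x_i\Delta z_i=\tilde x_i\tilde z_i-t_i\le\tilde x_i\tilde z_i$. For the first coordinate,
$$\Delta x_1\Delta z_1=\frac{\Delta x_1}{x_1}(t_1-p_1)-\Big(\frac{\Delta x_1}{x_1}\Big)^2p_1\le\Gamma.$$
Therefore $q\le\Gamma-\eta\omega\Gamma/8\le-\eta\omega\Gamma/16$. Since $e^Tt\le\Gamma$,

$$\Gamma_{k+1}\le(1-\alpha_k^2\eta\omega/16)\Gamma_k. \tag{4.4}$$

This inequality, together with $\hat r=0$, $s\ge0$ and $\tilde x_i\le0$ for $i\ge2$, proves (4.1) for $k+1$.

*Counting the steps.* Positivity of $x_j$ after the step and (4.3) give

$$\alpha_k<\frac1{1+\theta}\le\sqrt{\frac{32}{n\eta\omega}}\le\frac12. \tag{4.5}$$

With $T=\sum_{l<k}\alpha_l$, we thus have $\nu_k\ge\exp(-2T)$. By (4.2), $L\le2T+\log(2/\beta)$, and hence $T\ge L/4$. From (4.5),
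$$k\ge\frac L4\sqrt{\frac{n\eta\omega}{32}}.$$
From (4.4) and the Cauchy–Schwarz inequality,
$$L\ge\frac{\eta\omega}{16}\sum_{l<k}\alpha_l^2\ge\frac{\eta\omega T^2}{16k},\qquad\text{so}\qquad k\ge\frac{\eta\omega L}{256}.$$
Since $\chi\le2\eta\omega$, the first claim follows.

Now suppose that all targets are multiples of $e$, so that $t_i\le\mu$. For $i\ne1,j$ we have $p_i(\alpha)=(1-\alpha)(p_i+\alpha t_i)$, whereas

$$p_j(\alpha)=\big(1-\alpha-\alpha^2\theta(1+\theta)\big)p_j+\alpha(1-\alpha-\alpha\theta)t_j\le(1-\alpha)(p_j+\alpha t_j). \tag{4.6}$$

By induction, $p_2\le p_i$ for all $i\ge2$, and the solver always selects $j=2$. By (4.6), (4.3) and $t_2/p_2\le1/\gamma$,
$$\log\frac{p_2^{l+1}}{p_2^l}\le\frac{\alpha_l}\gamma-\frac{n\eta\omega}{32}\alpha_l^2.$$
Sum over $l<k$ and use $p_2^k/p_2^0\ge\gamma\exp(-L)$. This gives
$$\frac{n\eta\omega}{32}\,\frac{T^2}k\le\frac T\gamma+L+\log\frac1\gamma.$$
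The right side is $O(T)$, because $T\ge L/4\ge(\log2)/2$. Hence $k=\Omega(n\eta\omega T)=\Omega(n\chi L)$. ■

The directions in this proof satisfy (2.5) with $\kappa=0$, so the lower bounds do not come from the slack in that test. They also show that the factors $n$ and $\sqrt n$ in Theorem 3.1 cannot be improved when $\eta\omega$ is a sufficiently large constant.

## 5. THE GAP RULE ALONE IN A HOMOGENEOUS MODEL

The norm of a solution can be exponential in the length of the data. Theorem 4.1 shows that, for fixed $\eta$, target following with (1.2) can take a number of steps proportional to this norm. We now change the Newton system so that the dependence becomes logarithmic and (2.5) need not be checked. In this section $A$ may have any rank.

Let $\bar e=e/\sqrt n$. Introduce a further complementary pair $v,s\in\Re^n$, and put $\tau=\bar e^Tv$. Consider (2.1) with $w=(x,v,y)$, slack $(z,s)$, $f=0$ and

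$$Mw=\big(c\tau-A^Ty,\ \ (b^Ty-c^Tx)\bar e,\ \ Ax-b\tau\big). \tag{5.1}$$

This is the model of [18, 19] with the homogenizing variable split into $n$ parts. The splitting keeps a factor $n$ out of (5.3) below.

There are now $N=2n$ complementary pairs, $\Gamma=x^Tz+v^Ts$ and $\mu=\Gamma/N$. The matrix $M$ is skew-symmetric, so $g\equiv0$. We write $\rho'$, $\Gamma'$ and $g'$ for the infeasibility, complementarity and objective gap of the point $(x,y,z)/\tau$ in the original problem (1.1).

**Algorithm 5.1.** *Shifted Homogeneous Algorithm*

Step 1. *Take the parameters of Variant II with $\beta=\eta=1/2$ and $\Lambda=\sqrt N$. Set $x=v=e/\sqrt N$, $y=0$, $\Gamma_0=1+\|Mw\|$ and $z=s=\Gamma_0e/\sqrt N$.*

Step 2. *Stop if $(x,y,z)/\tau$ satisfies (2.8) or (2.9) for (1.1).*

Step 3. *Replace $M$ by $M+(\Gamma/16)I$ in (2.3). Compute any direction whose residual $r_{\rm sh}$ in this shifted system satisfies*
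$$\|r_{\rm sh}\|\le\Gamma/4. \tag{5.2}$$

Step 4. *Choose the step length and update the point as in Algorithm 2.1. Return to Step 2.*

After elimination of the slack variables, the shifted matrix has a positive definite symmetric part. It is therefore nonsingular, and Step 3 can always be carried out. Note also that $\Gamma_0\le1+\|A\|+\|(b,c)\|$.

**Theorem 5.1.** *Let $A,b,c$ be arbitrary, $0<\epsilon\le1$ and $\omega>0$. For every choice of directions satisfying (5.2), Algorithm 5.1 stops after at most*
$$1+3584\sqrt{2n}\,\log\frac{256(1+\omega)^2\Gamma_0}{\epsilon}$$
*iterations. Whenever Step 3 is executed, the tolerance in the units of (1.1) satisfies*

$$\frac{\Gamma}{4\tau}\ge\max\Big\{\frac{\|\rho'\|}8,\ \frac{\Gamma'}{64(1+\omega)}\Big\}. \tag{5.3}$$

*If (1.1) has a solution, test (2.9) may be omitted. Both statements then hold with $\omega=\|(x^*,y^*)\|$, which need not be known.*

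**Proof:** We have $\gamma=1/4$, $\lambda=2$, $\vartheta=1/8$ and $c_0=1/32$. The initial products are equal, and $\|\rho^0\|\le\Gamma_0+\|Mw^0\|\le2\Gamma_0$. So the starting point is admissible for Algorithm 2.1.

We first show that each direction satisfies (2.4) and (2.5) for the unshifted problem, with $\kappa=1$. Put $\delta=\Gamma/16$. The unshifted residual is $r=\delta\tilde w+r_{\rm sh}$, so
$$r^T\tilde w\ge\delta\|\tilde w\|^2-\|r_{\rm sh}\|\,\|\tilde w\|\ge-\frac{\|r_{\rm sh}\|^2}{4\delta}\ge-\frac\Gamma4.$$
This gives (2.5).

By (2.7), $\sigma\le3/4$ and $\|t\|\le\frac34\sqrt N\mu$. Hence (3.1) gives $H\le13\Gamma/4$. Since $g\equiv0$, the identity in (3.5) yields
$$r^T\tilde w=\sigma\Gamma+q\le\tfrac34\Gamma+\tfrac14H\le2\Gamma.$$
It follows that
$$\|r\|^2=\delta\,r^T\tilde w+r^Tr_{\rm sh}\le\Gamma^2/8+\|r\|\Gamma/4.$$
Thus $\|r\|\le\Gamma/2$, which is (2.4).

Lemma 3.1 now applies at every iteration. In (3.5) we have $a=14$ and $g(\tilde w)=0$, so $K\le14N$. By (3.4) and (3.3),

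$$\alpha_k\ge\frac1{448\sqrt N},\qquad \Gamma_k\le\Gamma_0\exp\Big(-\frac{k}{3584\sqrt N}\Big). \tag{5.4}$$

It remains to return to the original problem. The first and third blocks of $\rho$ form $\tau\rho'$. The second block is $s+\tau g'\bar e$. By the Cauchy–Schwarz inequality,
$$\tau\,\bar e^Ts\ge\frac1n\Big(\sum_i\sqrt{v_is_i}\Big)^2\ge n\gamma\mu=\frac\Gamma8.$$
Since $\|\rho\|\le2\Gamma$, we obtain

$$\|\rho'\|\le\frac{2\Gamma}\tau,\qquad g'\le\frac\Gamma\tau\Big(2-\frac1{8\tau}\Big),\qquad \Gamma'\le\frac\Gamma{\tau^2}. \tag{5.5}$$

If (2.9) fails, then $g'\ge-2\omega\Gamma/\tau$. Comparison with (5.5) gives
$$1/\tau\le16(1+\omega).$$
This and (5.5) prove (5.3). They also give
$$\max\{\|\rho'\|,\Gamma',g'\}\le256(1+\omega)^2\Gamma,$$
so the iteration bound follows from (5.4). For the last assertion, Lemma 2.1 shows that (2.9) always fails when $\omega=\|(x^*,y^*)\|$. ■

The first bound in (5.3) is best possible up to its constant. The next infeasibility is $(1-\alpha)\rho+\alpha r$, so a rule that always accepts $r=\rho$ cannot force it to decrease.

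## 6. SEMIDEFINITE PROGRAMMING

Let $x$, $z$ and $c$ be symmetric matrices of order $n$, and let $A$ be a linear map into $\Re^m$. Interpret inner products as traces, nonnegativity of $x$ and $z$ as positive semidefiniteness, and a solution as an optimal pair with zero duality gap. In the starting values of $x$ and $z$, replace $e$ by the identity matrix. The vectors $v$ and $s$ of Section 5 are treated as diagonal blocks.

Let $p$ be the vector of eigenvalues of $xz$. The Nesterov–Todd scaling [23] provides a nonsingular matrix $P$ with
$$P^{-1}xP^{-T}=P^TzP=V=\mathrm{diag}(p)^{1/2}.$$
Put $d_x=P^{-1}\Delta xP^{-T}$ and $d_z=P^T\Delta zP$. Replace the second equation of (2.3) by
$$d_x+d_z=V^{-1}\mathrm{diag}(t-p).$$
The sets $\mathcal C$, the targets and the termination rules are unchanged.

**Theorem 6.1.** *With these conventions, Theorem 3.1 and Corollary 3.1 hold for semidefinite programs with surjective $A$, and Theorem 5.1 holds for all semidefinite programs.*

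**Proof:** Lemma 2.1, the relations (3.1), and the formulas for $\Gamma(\alpha)$, $\rho(\alpha)$ and $g(\tilde w)$ carry over directly. Only the centrality and positivity claims in Lemma 3.1 need an argument.

The symmetric part of $(V+\alpha d_x)(V+\alpha d_z)$ is
$$Y(\alpha)=\mathrm{diag}\big((1-\alpha)p+\alpha t\big)+\alpha^2E,\qquad E=\tfrac12(d_xd_z+d_zd_x).$$
The trace of $E$ is $q$. Its trace norm is at most $\|d_x\|_F\|d_z\|_F\le K\mu$.

We use two standard facts [24, Chapter III]. By Lidskii's theorem, the $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference. By Fan's theorem, the real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its symmetric part.

By the first fact, the eigenvalues of $Y(\alpha)$, suitably ordered, have the form (3.2). The proof of Lemma 3.1 uses nothing else about $d$. So these eigenvalues form a vector in $\mathcal C$ for all $\alpha\le\min\{1/\Lambda,c_0\Lambda/K\}$. In particular $Y(\alpha)$ is positive definite. Then $x(\alpha)$ and $z(\alpha)$ are nonsingular, and by continuity they are positive definite.

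The product $x(\alpha)z(\alpha)$ therefore has real eigenvalues, and it is similar to $(V+\alpha d_x)(V+\alpha d_z)$. By the second fact, $p(\alpha)$ is majorized by the spectrum of $Y(\alpha)$. Since $\mathcal C$ is convex and invariant under permutations, $p(\alpha)\in\mathcal C$. This proves (3.4).

Along the whole accepted step, $\det(x(\alpha)z(\alpha))\ge(\gamma\mu(\alpha))^n>0$. Positive definiteness is therefore preserved there as well. ■

## 7. CONCLUDING REMARKS

The proposal in [1] to use a forcing term independent of the dimension can be justified in two ways. With the usual Newton system it needs the scalar test (2.5). For $\eta\omega$ above a constant, the best worst-case cost of a digit within the class of Section 4 is then $\Theta(\sqrt{n\eta\omega}+\eta\omega)$, and the standard direction costs $\Theta(n\eta\omega)$. With the shifted homogeneous system the gap rule suffices by itself, and a digit costs $O(\sqrt n)$ steps.

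All the bounds count Newton steps in exact arithmetic. We have not bounded the number of inner iterations, which depends on the preconditioner. The lower bounds concern a worst-case solver. Apart from Proposition 2.1, the results assume a common primal and dual step length.
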